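\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\id}{Id}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\RHP}{\overline{\mathbb C}_+}
\setlist[enumerate]{label={\textnormal{(\alph*)}}, leftmargin=*, nosep}

\begin{document}
\begin{frontmatter}

\title{Effects of Direct Feedthrough on Stabilization by Delayed Static Output Feedback: Every Bounded Open Set of Delays Occurs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a linear time-invariant plant, consider the set of delays $\tau>0$ for which some feedback $u(t)=Ky(t-\tau)$, with $K$ depending on $\tau$, is exponentially stabilizing. This paper determines which sets arise from plants having an eigenvalue with positive real part. For strictly proper plants, they are exactly the finite unions of bounded open intervals. For proper plants, whose closed loop is a delay differential-algebraic system, they are all the bounded open sets, and single-input plants of one fixed dimension suffice. For proper plants with rational coefficients, they are exactly the bounded effectively open sets. In particular, the critical delay of a plant with rational coefficients can be a noncomputable number.
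\end{abstract}

\begin{keyword}
Time-delay equations, differential-algebraic systems, output feedback, spectral methods, computability.
\end{keyword}

\end{frontmatter}

\section{Introduction}

A delay in a feedback loop may destroy stability, and it may also create it (see, e.g., \cite{Abdallah, Michiels}). A basic question about a plant is therefore to find the delays for which a controller of a prescribed structure can stabilize it. This paper considers a plant $\Sigma=(A,B,C,D)$,
\[
x'(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),
\]
with $x(t)\in\mathbb R^{d_x}$, $u(t)\in\mathbb R^{d_u}$, $y(t)\in\mathbb R^{d_y}$, under the feedback $u(t)=Ky(t-\tau)$. The closed loop
\begin{equation}
\label{Loop}
\left\{
\begin{aligned}
x'(t)&=Ax(t)+BKy(t-\tau),\\
y(t)&=Cx(t)+DKy(t-\tau)
\end{aligned}
\right.
\end{equation}
is a delay differential-algebraic system of lossless propagation type. It reduces to a retarded equation when $\Sigma$ is \emph{strictly proper}, i.e., when $D=0$. Its characteristic function is
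\[
\Delta(s)=\det\begin{pmatrix}s\id-A&-e^{-s\tau}BK\\-C&\id-e^{-s\tau}DK\end{pmatrix},
\]
and it is exponentially stable exactly when the spectral abscissa $\gamma=\sup\{\Real s\mid\Delta(s)=0\}$ is negative (see \cite{Hale, Michiels}). We then call the pair $(K,\tau)$ \emph{stable}. A root with real part $\gamma$ is called \emph{dominant}.

\begin{defn}
The \emph{delay set} of $\Sigma$ is
\[
\T(\Sigma)=\{\tau>0\mid (K,\tau)\text{ is stable for some real }K\}.
\]
We call $\Sigma$ \emph{unstable} if $A$ has an eigenvalue with positive real part, and \emph{rational} if its matrices have rational entries.
\end{defn}

For a fixed gain, the stable delays are found from the frequencies at which roots cross the imaginary axis, as in \cite{Cooke}. Less is known when the gain is free. For related feedback structures, there are necessary conditions (\cite{Kharitonov}) and numerical synthesis methods (\cite{Braghini}). The bounds of \cite{Middleton} concern a different problem, in which one dynamic controller must tolerate a whole interval of delays.

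Explicit ranges of delays can be obtained by assigning a dominant root of maximal multiplicity. This was done in \cite{Mazanti} for \eqref{Loop} with $d_x=1$, and the underlying dominance property was extended to scalar retarded and neutral equations of any order in \cite{Boussaada}. One would like to know what replaces such explicit thresholds for a general plant. Without delay, stabilizability is a semialgebraic and decidable property (\cite{Anderson}), although deciding it is NP-hard (\cite{Lofberg, Ahmadi, Liu}).

We answer this question by determining all delay sets of unstable plants. For rational plants, the answer involves the following notion.

\begin{defn}
A subset of $\mathbb R^k$ is \emph{effectively open} if it is the union of a recursively enumerable family of open boxes with rational corners.
\end{defn}

Theorem~\ref{Main} states that the delay sets of unstable plants are exactly the bounded open subsets of $(0,+\infty)$. Those of rational unstable plants are the ones that are effectively open, and those of strictly proper unstable plants are the ones with finitely many components. Thus the algebraic equation in \eqref{Loop} changes the nature of the problem. With it, stabilization may fail on a prescribed Cantor set of delays and succeed in all its gaps.

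The proof borrows several ideas. Detecting integers with a periodic function goes back to \cite{Richardson}, and breaking polynomial conditions into single multiplications is the principle of universality theorems such as that of \cite{Mnev}. Sign conditions on the positive real axis are familiar from \cite{Youla}. The NP-hardness proofs cited above also encode many constraints in one plant. The main new step is to let a chain of roots close to the imaginary axis both impose integrality and measure the delay.

Section~\ref{SecExamples} presents the examples behind this mechanism, and Section~\ref{SecPrelim} proves the restrictions that delay sets must obey. The main result is stated and proved in Section~\ref{SecMain} and applied in Section~\ref{SecAppli}. Three technical lemmas are left to Appendix~\ref{SecApp}.

\emph{Notation.} We write $\RHP$ for the closed right half-plane and $|\theta|$ for the maximum norm of a vector $\theta$. The letter $c$ denotes positive constants that may change from line to line. For $\tau>0$, we set $h=2\pi/\tau$ and $\Lambda=h(\mathbb Z+\frac12)$.

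\section{Motivating examples}
\label{SecExamples}

\subsection{A first-order plant}

Let $x'=ax+u$ with $a>0$. For the output $y=x$, the delay set is $(0,1/a)$, by \cite{Hayes}. For the output $y=(x,u)$, \cite{Mazanti} provide a gain for which $a-2/\tau$ is a triple root and all other roots have the same real part. The delay set then contains $(0,2/a)$.

At $\tau=2/a$, this design is critical in two ways. It has a root at the origin, and it has an infinite chain of roots on the imaginary axis. Our proper plants will be built around a gain with a similar double degeneracy.

\subsection{A chain of roots near the imaginary axis}

We describe the mechanism informally. Consider the equation $1+L(s)e^{-s\tau}=0$, where $L$ is rational and close to $1$ near infinity. Its large roots lie near the points $i\lambda$, $\lambda\in\Lambda$, and such a root is unstable roughly when $|L(i\lambda)|>1$. Stability thus requires the frequency bands on which $|L|>1$ to miss $\Lambda$.

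Suppose that two such bands, each longer than $h/2$, are separated by a tiny gap. Then a point of $\Lambda$ must fall into the gap. If there are several gaps, their mutual distances must be nearly integer multiples of $h$. Finitely many other roots will impose polynomial relations on these distances, so that choosing a stabilizing gain amounts to solving a Diophantine equation.

\section{Preliminary results and the retarded case}
\label{SecPrelim}

A change of time scale gives, for every $c>0$,
\begin{equation}
\label{Scaling}
\T(cA,cB,C,D)=c^{-1}\T(A,B,C,D).
\end{equation}
Write $n=d_x$ and $m=d_u$. Taking a Schur complement, one has
\begin{equation}
\label{Expansion}
\Delta(s)=\sum_{k=0}^mP_k(s)e^{-ks\tau},
\end{equation}
where $P_0(s)=\det(s\id-A)$ and $\deg P_k\le n$. Moreover, with $\chi(w)=\det(\id-wKD)$,
\begin{equation}
\label{Leading}
\Delta(s)=s^n\bigl(\chi(e^{-s\tau})+O(1/|s|)\bigr),\qquad\Real s\ge-1.
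\end{equation}
If $\chi$ has a zero in the closed unit disc, Hurwitz's theorem applied to vertical translates of \eqref{Leading} gives $\gamma\ge0$. Otherwise, some half-plane $\Real s\ge-c$ contains only finitely many roots. This yields the classical criterion:
\begin{equation}
\label{Criterion}
(K,\tau)\text{ is stable}\iff
\begin{cases}
\chi(w)\ne0&\text{for }|w|\le1,\\
\Delta(s)\ne0&\text{for }s\in\RHP.
\end{cases}
\end{equation}

\begin{prop}
\label{Necessary}
Let $\Sigma$ be a plant.
\begin{enumerate}
\item The set $\T(\Sigma)$ is open. It is effectively open if $\Sigma$ is rational.
\item If $\Sigma$ is unstable, then $\T(\Sigma)$ is bounded.
\item If $D=0$ and $T>0$, then $\T(\Sigma)\cap(0,T)$ is a finite union of open intervals.
\end{enumerate}
\end{prop}

\begin{pf}
By \eqref{Leading}, a positive lower bound for $|\chi|$ on the closed unit disc gives an explicit bound on the roots in $\RHP$, locally uniformly in $(K,\tau)$. Hence \eqref{Criterion} asks that two explicit functions have no zeros on compact sets, which is an open condition. If $\Sigma$ is rational and the condition holds on a closed rational box of pairs $(K,\tau)$, this can be certified by evaluation on a sufficiently fine grid and Lipschitz bounds. The stable pairs therefore form an effectively open set, and (a) follows by projection.

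Suppose that there are stable pairs with $\tau\to+\infty$. By Lemma~\ref{APriori} in Appendix~\ref{SecApp}, the coefficients of the $P_k$ stay bounded. Thus $\Delta\to P_0$ locally uniformly in $\Real s>0$, and Hurwitz's theorem shows that $P_0$ has no root there. This proves (b).

For (c), let $\tau<T$ and $P_k^\tau(z)=\tau^nP_k(z/\tau)$. By Lemma~\ref{APriori}, stability implies that the coefficients of all $P_k^\tau$ are bounded by a constant $c_T$. Since $P_0^\tau$ is monic and $\deg P_k^\tau<n$ for $k\ge1$, this coefficient bound confines the roots of $\sum_kP_k^\tau(z)e^{-kz}$ in $\RHP$ to a fixed compact half-disc. Hence $(K,\tau)$ is stable if and only if the coefficient bound holds and this half-disc contains no root.

This condition is first-order definable from polynomials and restrictions of $\exp$, $\sin$, and $\cos$ to compact intervals. By the o-minimality of the real field with restricted analytic functions (\cite{Dries86}), every subset of $\mathbb R$ so definable is a finite union of points and intervals. This applies to $\T(\Sigma)\cap(0,T)$, which is open by (a).
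\end{pf}

\section{Delay sets of unstable plants}
\label{SecMain}

Our main result is that Proposition~\ref{Necessary} lists all the restrictions.

\begin{thm}
\label{Main}
Let $U\subset(0,+\infty)$.
\begin{enumerate}
\item $U$ is the delay set of an unstable plant if and only if it is bounded and open.
\item $U$ is the delay set of a rational unstable plant if and only if it is bounded and effectively open.
\item $U$ is the delay set of a strictly proper unstable plant if and only if it is a finite union of bounded open intervals.
\end{enumerate}
In each case one may take $d_u=1$. In \textnormal{(a)} and \textnormal{(b)}, one may also take $d_x$ and $d_y$ independent of $U$.
\end{thm}

\begin{rem}
The proof gives one segment of plants that realizes all open subsets of $(0,1)$. More precisely, there are rational matrices $A,B,C_0,C_1,D$ such that every such set equals $\T(A,B,C_0+\xi C_1,D)$ for some $\xi\in[0,1]$.
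\end{rem}

\begin{rem}
The dimensions obtained are very large, and the decay rates may be very small. We do not estimate either. Plants that are not unstable may have unbounded delay sets, which we do not classify.
\end{rem}

Sections~\ref{SecLinear} and~\ref{SecPlant} show how to impose polynomial inequalities on the stabilizing gains of a single-input plant. We apply this to strictly proper plants in Section~\ref{SecStrict} and to proper plants in Section~\ref{SecProper}.

\subsection{Reduction to bilinear inequalities}
\label{SecLinear}

Fix finitely many real polynomials $G_l(\eps,\zeta)$, with $\eps\in\mathbb R$ and $\zeta\in\mathbb R^p$, and an integer $N\ge3$ such that $N-1>2\deg_\zeta G_l$ for every $l$. Set $v=(\eps,\eps^2\zeta)$. Each $\eps^{N-1}G_l$ is then a polynomial in $v$ without constant term.

Let $\mathcal A$ be the set of multi-indices $\alpha\in\mathbb N^{p+1}$ of total degree between $1$ and $N$, and let $e_0,\dots,e_p$ be those of degree $1$. To $\theta\in\mathbb R^{\mathcal A}$ we associate $v=(\theta_{e_0},\dots,\theta_{e_p})$, which determines $\eps$ and, if $\eps\ne0$, also $\zeta$. For a function $f(v)=\sum f_\alpha v^\alpha$ that is analytic and vanishes at $0$, define the linear form
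\[
[f](\theta)=\sum_{\alpha\in\mathcal A}f_\alpha\theta_\alpha.
\]
Let $\Gamma_1,\dots,\Gamma_J$ be the list of the following functions of $\theta$:
\begin{gather}
2\theta_{e_0}\pm\theta_\alpha\qquad(\alpha\in\mathcal A),\label{Gam1}\\
\tfrac14\theta_{Ne_0}\pm(\theta_{\alpha+e_l}-\theta_\alpha\theta_{e_l})\qquad(\alpha,\alpha+e_l\in\mathcal A),\label{Gam2}\\
[\eps^{N-1}G_l](\theta).\label{Gam3}
\end{gather}
Each can be written as $\Gamma_j=\Gamma_{j0}+\Gamma_{j1}\Gamma_{j2}$ with real linear forms $\Gamma_{j0},\Gamma_{j1},\Gamma_{j2}$, the last two being zero in \eqref{Gam1} and \eqref{Gam3}.

\begin{lem}
\label{Linear}
The following statements hold.
\begin{enumerate}
\item If $\theta\ne0$ is small and $\Gamma_j(\theta)\ge-O(|\theta|^{N+1})$ for all $j$, then $G_l(\eps,\zeta)\ge-O(\eps)$ for all $l$ and, for each fixed $f$,
\begin{equation}
\label{Approx}
0<|\theta|\le3\eps,\qquad[f](\theta)=f(v)+O(\eps^N).
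\end{equation}
\item Let $\eps>0$ be small, $\zeta=O(\eps^{-1/2})$, and $G_l(\eps,\zeta)\ge c$ for all $l$. Then $\theta=(v^\alpha)_{\alpha\in\mathcal A}$ satisfies \eqref{Approx} and $\Gamma_j(\theta)\ge\eps^N/4$ for all $j$.
\end{enumerate}
\end{lem}

\begin{pf}
In (a), \eqref{Gam1} gives $|\theta|\le2\eps+O(|\theta|^{N+1})$, and hence $|\theta|\le3\eps$. Let $\sigma=\max_\alpha|\theta_\alpha-v^\alpha|$. By \eqref{Gam2},
\[
\sigma\le\tfrac14(\eps^N+\sigma)+3\eps\sigma+O(\eps^{N+1}),
\]
so $\sigma\le\eps^N$. This proves \eqref{Approx}, and \eqref{Gam3} then gives the bound on $G_l$.

In (b), one has $|\theta|=\eps$, and \eqref{Approx} follows from Taylor's formula. The functions \eqref{Gam1}, \eqref{Gam2}, and \eqref{Gam3} are at least $\eps$, $\eps^N/4$, and $c\eps^{N-1}-O(\eps^{N+1})$, respectively.
\end{pf}

\subsection{Construction of the plant}
\label{SecPlant}

We start from real polynomials $P_*,Q_*$, with $P_*$ monic and $\deg Q_*\le\deg P_*$, and we set $L_*=Q_*/P_*$. They come with the following finite data:
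\begin{itemize}[leftmargin=*, nosep]
\item distinct frequencies $\omega_1,\dots,\omega_J>0$ such that $P_*$ vanishes to order at least $N$ at $i\omega_j$ and $Q_*(i\omega_j)\ne0$;
\item a set $S$ of other positive frequencies such that $P_*(i\omega)\ne0$ for $\omega\in S$, and a complex-valued linear form $\beta_\omega(\theta)$ for each $\omega\in S$;
\item distinct numbers $a_\alpha^\pm>0$, $\alpha\in\mathcal A$, such that $P_*(a_\alpha^\pm)=0<Q_*(a_\alpha^\pm)$;
\item some other nonnegative numbers, called \emph{test points};
\item a function $V_\theta(s)$, linear in $\theta$ and analytic at $s=\infty$, with real coefficients.
\end{itemize}
Let $Z$ be the product of the factors $s^2+\omega^2$ over $\omega\in S\cup\{\omega_1,\dots,\omega_J\}$, and let $P=ZP_*$.

Choose real polynomials $q_\theta$, linear in $\theta$ and of degree at most $\deg ZQ_*$, that vanish at the test points and at all $a_\alpha^\pm$, and satisfy
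\begin{align}
\frac{q_\theta}{ZQ_*}(i\omega_j+z)&=\frac{\Gamma_{j0}+i\Gamma_{j1}}{z}+i\Gamma_{j2}+O(z^N),\label{Int1}\\
\frac{q_\theta}{P}(i\omega+z)&=\frac{\beta_\omega}{z}+O(z)\qquad(\omega\in S),\label{Int2}\\
\frac{q_\theta}{ZQ_*}(s)&=V_\theta(s)+O(s^{-N})\label{Int3}
\end{align}
as $z\to0$ and $s\to\infty$. Choose $b_\theta$ in the same way, but with only the $O$-terms on the right of \eqref{Int1}--\eqref{Int3}, and with the values at $a_\alpha^\pm$ replaced by
\[
b_\theta(a_\alpha^\pm)=\pm\theta_\alpha\,(ZQ_*)(a_\alpha^\pm).
\]
These conditions prescribe $N$ leading coefficients and finitely many derivatives at a finite set of points, which we close under conjugation. Multiplying $P_*$ and $Q_*$ by a high power of $s+1$ changes neither $L_*$ nor the number of conditions. After doing so, Hermite interpolation provides $q_\theta$ and $b_\theta$. They depend linearly on the prescribed data, and their coefficients are rational linear forms in $\theta$ if all the data have rational real and imaginary parts.

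For $R>0$ and a gain $K=(k_0,k)\in\mathbb R\times\mathbb R^{\mathcal A}$, set
\begin{equation}
\label{Delta}
\Delta(s)=P(s)+e^{-s\tau}\bigl(k_0ZQ_*+q_k+Rb_k\bigr)(s).
\end{equation}
The last factor has the form $KQ(s)$ for a column $Q$ of polynomials of degree at most $\deg P$. Thus \eqref{Delta} is the characteristic function of \eqref{Loop} for the single-input plant $\Sigma_R$ that realizes $-Q/P$ in companion form. This plant is unstable, and it is strictly proper if $\deg Q_*<\deg P_*$. From now on, $\theta=k/k_0$, and \emph{constants do not depend on $R$}.

\begin{lem}
\label{Local}
The following statements hold.
\begin{enumerate}
\item If $(K,\tau)$ is stable, then $k_0>0$, $0<|\theta|<1/R$, and $P_*(t)+k_0Q_*(t)e^{-t\tau}>0$ at every test point $t$.
\item Let $k_0$ range in a compact subset of $(0,+\infty)$ on which $|k_0L_*(i\omega)|\le\frac12$ for $\omega\in S$. Let $\tau$ be bounded, $R|\theta|\le1$, and $\theta$ be small. Then $\Delta$ has exactly one root in a fixed small disc around each root of $Z$. The root near $i\omega_j$ has real part
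\begin{equation}
\label{RootJ}
-\frac{\Gamma_j(\theta)}{1+\Gamma_{j2}(\theta)^2}+O(|\theta|^{N+1}),
\end{equation}
and the root near $i\omega$, $\omega\in S$, is
\begin{equation}
\label{RootS}
i\omega-\frac{k_0\beta_\omega(\theta)}{e^{i\omega\tau}+k_0L_*(i\omega)}\bigl(1+O(|\theta|)\bigr).
\end{equation}
\end{enumerate}
\end{lem}

\begin{pf}
Stability implies that $\Delta>0$ on $[0,+\infty)$. Evaluating at $a_\alpha^\pm$ gives $k_0\pm Rk_\alpha>0$, and evaluating at the test points gives the last inequality in (a). If $\theta=0$, then $Z$ divides $\Delta$, which contradicts stability.

In (b), $R$ enters only through $b_{R\theta}$, and $|R\theta|\le1$. With $s=i\omega_j+z$, condition \eqref{Int1} gives, uniformly,
\[
\frac{ze^{s\tau}\Delta(s)}{k_0(ZQ_*)(s)}=(1+i\Gamma_{j2})z+\Gamma_{j0}+i\Gamma_{j1}+O(|z|^{N+1}).
\]
By Rouch\'e's theorem, there is exactly one small root $z$, and $z=O(|\theta|)$. Solving for $z$ gives \eqref{RootJ}. With $s=i\omega+z$ and $\omega\in S$, condition \eqref{Int2} gives
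\[
\frac{ze^{s\tau}\Delta(s)}{P(s)}=z\bigl(e^{i\omega\tau}+k_0L_*(i\omega)+O(|z|+|\theta|)\bigr)+k_0\beta_\omega,
\]
and \eqref{RootS} follows in the same way. The remaining roots are obtained by conjugation.
\end{pf}

As long as $k_0$ and $\tau$ obey the bounds of Lemma~\ref{Local}(b), the two lemmas combine as follows.
\begin{itemize}[leftmargin=2em, nosep]
\item[(N)] If $R$ is large and $(K,\tau)$ is stable, then $\eps<1/R$ and the conclusions of Lemma~\ref{Linear}(a) hold.
\item[(S)] Fix $R$ and $\tau$, choose $\theta$ as in Lemma~\ref{Linear}(b), and let $\eps\to0$ and $k_0\to1$. Then $\Delta\to Z(P_*+Q_*e^{-s\tau})$ locally uniformly, and the roots near $\pm i\omega_1,\dots,\pm i\omega_J$ eventually have negative real parts.
\end{itemize}
In both applications, the required roots of $P_*$ come from the polynomial
\begin{equation}
\label{DefF}
F(z)=\prod_{j=1}^J(z^2+j^2)^N\prod_{l=1}^{2\#\mathcal A+1}(z-l).
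\end{equation}

\subsection{Strictly proper plants}
\label{SecStrict}

\begin{prop}
\label{Strict}
Every finite union $U$ of bounded open subintervals of $(0,+\infty)$ is the delay set of a strictly proper unstable plant with one input.
\end{prop}

\begin{pf}
If $U$ is empty, take $B=0$. Otherwise, write $U=\bigcup_{l=1}^r(\tau_l^-,\tau_l^+)$. Take $p=2$ and $N=4r+10$, and let the $G_l$ be
\[
\zeta_1,\quad\eps\zeta_1^2-1,\quad4-\eps\zeta_1^2,\quad1-\zeta_1^4\prod_{l=1}^r(\zeta_2-l)^2.
\]
Set $n=\deg F+6$, $c_1=1+(4/3)^n$, $c_2=1+(3/2)^n$, $T=6\log(c_1c_2)$, and $\kappa=1/(2T)$. Let
\[
Q_*=(s^2+\kappa^2)(s^2+4\kappa^2)Y,\qquad P_*=(s+1)^n-Q_*,
\]
where the polynomial $Y$, of degree at most $\deg F+1$, is chosen by interpolation so that $F$ divides $P_*$ and $Q_*(\frac13)=P_*(\frac12)=-1$.

Since $\deg Q_*<n$ and $|1-e^{-s\tau}|\le\tau|s|$ on $\RHP$, there is $\tau_0\in(0,T)$ such that
\[
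P_*+Q_*e^{-s\tau}=(s+1)^n-Q_*(1-e^{-s\tau})
\]
has no root in $\RHP$ for $\tau\le\tau_0$. So far only $r$ has been used, and hence we may assume by \eqref{Scaling} that $U\subset(0,\tau_0)$.

Take $\omega_j=j$, the $a_\alpha^\pm$ among the positive roots of $F$, the test points $\frac13$ and $\frac12$, $V_\theta=0$, and $S=\{\kappa,2\kappa\}$. Let $\pi_\pm$ be the polynomials of degree less than $r$ with $\pi_-(l)=e^{i\kappa\tau_l^-}$ and $\pi_+(l)=e^{2i\kappa\tau_l^+}$ for $1\le l\le r$, and set
\begin{align*}
\beta_\kappa&=[i\eps^{N-1}\pi_-(\zeta_2)(1+i\eps\zeta_1)],\\
\beta_{2\kappa}&=[-i\eps^{N-1}\pi_+(\zeta_2)(1-i\eps\zeta_1)].
\end{align*}
Suppose that Lemma~\ref{Local}(b) and \eqref{Approx} apply, with $\tau<T$, $\zeta_1=O(\eps^{-1/2})$, and $\zeta_2=l+O(\eps)$. Since $L_*$ vanishes at $i\kappa$ and $2i\kappa$, and $2\kappa T=1$, formula \eqref{RootS} shows that the real parts of the roots near these points have the signs of
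\begin{equation}
\label{TwoSigns}
\begin{gathered}
\kappa(\tau_l^--\tau)+\eps\zeta_1+O(\eps),\\
2\kappa(\tau-\tau_l^+)+\eps\zeta_1+O(\eps),
\end{gathered}
\end{equation}
respectively.

Let $R$ be large and $(K,\tau)$ be stable. The test points give $e^{\tau/2}/c_2<k_0<c_1e^{\tau/3}$. Hence $\tau<T$, and $k_0$ lies in a fixed compact subset of $(0,+\infty)$. By (N), $\frac12\sqrt\eps\le\eps\zeta_1\le3\sqrt\eps$ and $\zeta_2=l+O(\eps)$ for some $l\in\{1,\dots,r\}$. Both quantities in \eqref{TwoSigns} are negative, so $\tau_l^-<\tau<\tau_l^+$. We fix $R$ large enough for this argument, which gives $\T(\Sigma_R)\subset U$.

Conversely, let $\tau\in(\tau_l^-,\tau_l^+)$, and apply (S) with $k_0=1$ and $\zeta=(\sqrt{2/\eps},l)$. Since $D=0$, the roots of $\Delta$ in $\RHP$ are bounded as $\eps\to0$, so they can accumulate only at roots of $Z$. This is excluded by (S) and \eqref{TwoSigns}. Hence $(K,\tau)$ is stable for small $\eps$.
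\end{pf}

\subsection{Proper plants}
\label{SecProper}

We use the Davis--Putnam--Robinson--Matiyasevich theorem in the following form: every recursively enumerable subset of $\mathbb Z^3$ is the projection onto the first three coordinates of the set of integer zeros of a nonconstant polynomial with integer coefficients (see \cite{Davis}).

\begin{prop}
\label{Proper}
Let $\mathcal U\subset(0,1)\times\mathbb R$ be effectively open. There are rational matrices $A,B,C_0,C_1,D$, with $d_u=1$, such that, for every $\xi\in[0,1]$, the plant $(A,B,C_0+\xi C_1,D)$ is unstable and has delay set $\{\tau\mid(\tau,\xi)\in\mathcal U\}$.
\end{prop}

\begin{pf}
\emph{Step 1: Diophantine description.} The set $\mathcal H=\{(2\pi/\tau,\xi)\mid(\tau,\xi)\in\mathcal U\}$ is effectively open. Let $\mathcal N$ consist of the integer triples $(n_1,n_2,n_3)$ with $n_3\ge1$ for which the square
\begin{equation}
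\label{Square}
\{(h,\xi)\mid|n_3h-n_1|\le2,\ |n_3\xi-n_2|\le2\}
\end{equation}
is contained in $\mathcal H$. By compactness, $\mathcal N$ is recursively enumerable. It is therefore the projection of the integer zeros of some $f\in\mathbb Z[n_1,\dots,n_r]$ of degree $d\ge1$. Let $\hat f(X_0,\dots,X_r)=X_0^df(X_1/X_0,\dots,X_r/X_0)$.

Take $p=r+3$, and set $X_j=\zeta_{j+1}-2\zeta_{j+2}+\zeta_{j+3}$ for $0\le j\le r$. Let the $G_l$ be
\begin{gather}
1-\eps\zeta_l^2,\qquad X_0-5,\qquad\zeta_{l+1}-\zeta_l-2X_0,\label{G1}\\
1-\hat f(X)^2,\label{G2}\\
X_0\pm(X_0X_3-X_1),\qquad X_0\pm(\xi X_3-X_2),\label{G3}
\end{gather}
where $l$ takes all possible values in \eqref{G1}. Set $M=4p$ and $N=(4d+3)M+1$.

\emph{Step 2: The plant.} Take $P_*$, $Q_*$, $\omega_0,\dots,\omega_J$, $a_\alpha^\pm$, $g$, and $E$ from Lemma~\ref{Base} in Appendix~\ref{SecApp}. The test points are $0$ and a rational $t_1>0$ with $P_*(t_1)<0$. Let $S=\{\omega_0\}$ and
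\[
\beta_{\omega_0}=(1+L_*(i\omega_0))\,[i\eps^2(X_0+6i\omega_0)].
\]
Set $\Omega=\eps^{-d-1}$, $\eta=\eps^d$, and $\ell=\frac34X_0$. We call \emph{nodes} the $M$ numbers
\[
\Omega+\zeta_l\pm\eta,\qquad\Omega+\zeta_l\pm\ell\qquad(1\le l\le p).
\]
For each node $\nu$, the product $\eps^{d+1}\nu$ is a polynomial in $v$ with rational coefficients and constant term $1$. Hence, in
\[
W(u)=\prod_\nu(u-\nu^{-2})=u^M+\sum_{l<M}w_l(v)u^l,
\]
the $w_l$ are analytic and vanish at $0$, with rational Taylor coefficients. We set
\[
V_\theta(s)=-g(u)\sum_{l<M}[w_l](\theta)u^l,\qquad u=-s^{-2}.
\]
This defines $\Sigma_R$. The parameter $\xi$ enters only through some of the $\Gamma_{j0}$, and does so affinely. For rational $R$, the plant thus has the stated form. All estimates below are uniform in $\xi\in[0,1]$.

Write $\Delta=P(1+Le^{-s\tau})$. The first condition in \eqref{Criterion} reads $|L(\infty)|<1$, and \eqref{Int3} gives, for $R|\theta|\le1$,
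\begin{equation}
\label{LInf}
L(s)=k_0L_*(s)\bigl(1+V_\theta(s)+O(s^{-N})\bigr).
\end{equation}

\emph{Step 3: Three estimates.} In this step, we assume that $\eps$ is small, $\tau$ is bounded, $R|\theta|\le1$, \eqref{Approx} holds, $k_0=1+O(\eps)$, and the polynomials \eqref{G1} are at least $-O(\eps)$. Then $\zeta=O(\eps^{-1/2})$, $X_0\ge4$, and all nodes lie in $[\Omega/2,2\Omega]$. Moreover, $\zeta_{l+1}-\zeta_l>2\ell$, so that, for $\omega>0$, one has $W(\omega^{-2})<0$ exactly on the disjoint \emph{bands}
\[
\eta<|\omega-\Omega-\zeta_l|<\ell.
\]

First, for $\tau\le1$, formula \eqref{RootS} shows that the root near $i\omega_0$ is $i\omega_0-i\eps^2(X_0+6i\omega_0)(1+O(\eps))/E(\tau)$. Its real part has the sign of
\begin{equation}
\label{Sensor}
\arctan(6\omega_0/X_0)-\arg E(\tau)+O(\eps).
\end{equation}

Second, let $\omega$ exceed a large constant and be at distance at least $\eta/4$ from every node. We claim that
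\begin{equation}
\label{Sign}
\bigl(k_0-|L(i\omega)|\bigr)\operatorname{sign}W(\omega^{-2})\ge c\eps^{N-1}.
\end{equation}
Since $V_\theta(i\omega)$ is real and small, \eqref{LInf} and Lemma~\ref{Base}(c) give, with $u=\omega^{-2}$,
\[
\frac{k_0-|L(i\omega)|}{k_0|L_*(i\omega)|}=g(u)W(u)+O(\eps^N+\omega^{-N}).
\]
If $\omega\le\Omega/4$, then $W(u)\ge(3u/4)^M\ge\eps^{N-1}$, and the main term dominates both errors because $N>2M$. If $\omega\ge\Omega/4$, each factor of $W(u)$ has modulus at least $c\eta\Omega^{-3}=c\eps^{4d+3}$. Thus $|W(u)|\ge c\eps^{N-1}$, whereas $\omega^{-N}=O(\eps^N)$. This proves \eqref{Sign}.

Third, assume also that $1/\tau=O(\eps^{-1/2})$. By \eqref{LInf}, $L(\infty)=1+O(\eps)$ is real, $L=L(\infty)+O(1/s)$, and $L'=O(s^{-2})$. Lemma~\ref{Chain} therefore applies with $\rho=c(1+1/\tau)$ for a large constant $c$. It attaches to each $\lambda\in\Lambda$, $\lambda\ge\rho$, a root $s_\lambda$ whose real part has the sign of $|L(i\tilde\lambda)|-1$. Here $|\tilde\lambda-\lambda|\le\frac12$, $\rho=o(\Omega)$, and
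\begin{equation}
\label{Shift}
\tilde\lambda-\lambda=O\bigl(1/(\tau\lambda)\bigr)=o(\eta)\qquad\text{for }\lambda\ge\Omega/4.
\end{equation}

\emph{Step 4: Stability implies $(\tau,\xi)\in\mathcal U$.} Let $R$ be large and $(K,\tau)$ be stable. The test point $0$ gives $k_0>1$. On the other hand, $k_0|1+V_\theta(\infty)|=|L(\infty)|<1$, so $k_0=1+O(|\theta|)$ and $k_0<2$. The test point $t_1$ then gives $e^{t_1\tau}<2|L_*(t_1)|$. Hence $\tau$ is bounded, $h\ge c$, and (N) and Step~3 apply.

If $\tau\le1$, then \eqref{Sensor} is negative. By Lemma~\ref{Base}(d),
\[
1.01\,\tau X_0\ge0.99\cdot6-O(\eps X_0),
\]
and $\eps X_0=O(\sqrt\eps)$. If $\tau>1$, then $\tau X_0\ge5-O(\eps)$. In both cases $\tau X_0\ge4.9$. Consequently,
\[
X_0\ge0.77h,\qquad\ell\ge0.57h,\qquad1/\tau=O(\eps^{-1/2}).
\]

No point $\lambda\in\Lambda$ satisfies
\begin{equation}
\label{Forbidden}
\tfrac32\eta\le|\lambda-\Omega-\zeta_l|\le\ell-\tfrac12\eta.
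\end{equation}
Otherwise, \eqref{Shift} and \eqref{Sign} would give $|L(i\tilde\lambda)|>k_0>1$, and thus $\Real s_\lambda>0$. The point of $\Lambda$ nearest to $\Omega+\zeta_l$ is at distance at most $h/2<\ell-\eta/2$ from it, and hence at distance less than $\frac32\eta$. Taking second differences, we obtain integers $n_0,\dots,n_r$ with
\[
X_j=hn_j+O(\eta).
\]
The next point of $\Lambda$ also violates \eqref{Forbidden}, so $\ell\le h+O(\eta)$. Thus $0.77h\le X_0\le\frac43h+O(\eta)$. It follows that $n_0=1$ and, by \eqref{G1}, that $h>4$.

Since $X=O(\eps^{-1/2})$, one has
\[
h^df(n_1,\dots,n_r)=\hat f(X)+O(\eta\eps^{-(d-1)/2}).
\]
By \eqref{G2}, the right-hand side has modulus at most $1+o(1)$, so the integer $f(n_1,\dots,n_r)$ is zero. Hence $(n_1,n_2,n_3)\in\mathcal N$. Dividing \eqref{G3} by $h$ shows that $|n_3h-n_1|$ and $|n_3\xi-n_2|$ are at most $1+o(1)$. Thus $(h,\xi)$ belongs to the square \eqref{Square}, and $(\tau,\xi)\in\mathcal U$. All errors tend to zero uniformly as $R\to+\infty$, since $\eps<1/R$. We fix a rational $R$ large enough for this argument.

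\emph{Step 5: Stabilization when $(\tau,\xi)\in\mathcal U$.} As $\mathcal H$ is open, any sufficiently large $n_3$ can be completed to a triple in $\mathcal N$ with $|n_3h-n_1|\le\frac12$ and $|n_3\xi-n_2|\le\frac12$. Complete this triple to an integer zero $(n_1,\dots,n_r)$ of $f$, and set $n_0=1$. Choose integers $m_1,\dots,m_{p-1}\ge3$ with $m_{j+2}-m_{j+1}=n_j$ for $0\le j\le r$.

For small $\eps>0$, take $\zeta_1\in[0,h)$ such that $\Omega+\zeta_1\in\Lambda$, and let $\zeta_{l+1}=\zeta_l+hm_l$. Then $\zeta$ is bounded and $X_j=hn_j$. Since $h>2\pi$, all the polynomials \eqref{G1}--\eqref{G3} are at least $\frac12$. Take $\theta=(v^\alpha)_{\alpha\in\mathcal A}$ and $k_0=1+\eps^N$. Both (S) and Step~3 apply as $\eps\to0$.

All points $\Omega+\zeta_l$ belong to $\Lambda$, and $\ell=\frac34h$. By \eqref{Shift}, every $\tilde\lambda$ lies outside the bands, at distance at least $\eta/2$ from the nodes. Hence \eqref{Sign} gives
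\[
|L(i\tilde\lambda)|\le1+\eps^N-c\eps^{N-1}<1.
\]
Letting $\lambda\to+\infty$, we get $|L(\infty)|<1$. By Lemma~\ref{Chain}, all roots with $|s|\ge\rho+1$ have negative real parts.

The number $\rho$ does not depend on $\eps$. By (S) and Lemma~\ref{Base}(b), it only remains to consider the roots near $\pm i\omega_0$ and $0$. The quantity \eqref{Sensor} is at most $(3/\pi-0.99)\omega_0\tau+O(\eps)$, which is negative. The limit of $\Delta$ has a simple root at $0$ and is positive on $(0,+\infty)$, so its derivative at $0$ is positive. The unique nearby root of $\Delta$ is real, and it is negative because $\Delta(0)=\eps^NZ(0)Q_*(0)>0$. By \eqref{Criterion}, $(K,\tau)$ is stable for small $\eps$.
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{Main}.}
The conditions are necessary by Proposition~\ref{Necessary}, and Proposition~\ref{Strict} completes the proof of (c). For sufficiency in (a) and (b), we may assume that $U\subset(0,1)$, by \eqref{Scaling} with a rational $c$.

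Let $I_1,I_2,\dots$ be a computable list of the open subintervals of $(0,1)$ with rational endpoints. Let $U_1,U_2,\dots$ be a uniformly effective list of the effectively open subsets of $(0,1)$. Apply Proposition~\ref{Proper} to the union $\mathcal U$, over $k\ge1$, of the sets $U_k\times(2^{-k-2},2^{-k-1})$ and
\[
I_k\times\bigl\{\xi>\tfrac14\bigm|4^{k-1}\xi\in\mathbb Z+(\tfrac12,1)\bigr\}.
\]
Any rational $\xi\in(2^{-k-2},2^{-k-1})$ gives a rational plant with delay set $U_k$, which proves (b).

For an arbitrary open set $U\subset(0,1)$, let $\xi=\sum_{k\ge1}\xi_k4^{-k}$, where $\xi_k=2$ if $I_k\subset U$ and $\xi_k=1$ otherwise. Then $\xi\in[\frac13,\frac23]$. The fractional part of $4^{k-1}\xi$ lies in $[\frac7{12},\frac23]$ when $\xi_k=2$, and in $[\frac13,\frac5{12}]$ when $\xi_k=1$. The delay set is thus the union of the $I_k$ contained in $U$, which is $U$. This proves (a), with dimensions that do not depend on $U$.
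\end{pf*}

\section{Application to critical delays and dominant root assignment}
\label{SecAppli}

The examples of Section~\ref{SecExamples} raise three practical questions: whether the critical delay of a plant can be computed, whether a given delay can be tested, and for which delays a design that assigns a dominant real root is optimal. Recall that a number is \emph{left-computable} if it is the limit of a computable increasing sequence of rationals. Some such numbers are not computable (\cite{Specker}).

\begin{prop}
\label{Appli}
The following statements hold with $d_u=1$.
\begin{enumerate}
\item Given $\tau^*\in(0,+\infty)$, there is a rational plant with delay set $(0,\tau^*)$ if and only if $\tau^*$ is left-computable.
\item There is a rational plant for which no algorithm decides, given a positive integer $k$, whether $1/k$ belongs to its delay set. Consequently, stabilizability with $\tau=1$ is undecidable for rational plants of some fixed dimensions.
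\item For every closed set $\mathcal F\subset[0,1]$, there are a plant and a gain $K_*$ such that $0$ is a dominant root for every $\tau\in(0,1)$. For these delays, $K_*$ is a global minimizer of the spectral abscissa when $\tau\in\mathcal F$, and is not a local minimizer when $\tau\notin\mathcal F$.
\end{enumerate}
\end{prop}

\begin{pf}
The interval $(0,\tau^*)$ is effectively open exactly when $\tau^*$ is left-computable. Hence (a) follows from Proposition~\ref{Necessary}(a) and Theorem~\ref{Main}(b).

For (b), apply Theorem~\ref{Main}(b) to the union of the intervals $(\frac2{2k+1},\frac2{2k-1})$, where $k$ ranges over a recursively enumerable, nonrecursive set of positive integers. The second assertion follows from \eqref{Scaling}.

For (c), take the plant constructed above for $U=(0,1)\setminus\mathcal F$, and let $K_*=(1,0)$. Then $\Delta=Z(P_*+Q_*e^{-s\tau})$, so $\Delta(0)=0$ and $\gamma=0$ by Lemma~\ref{Base}(b). If $\tau\in\mathcal F$, no gain achieves $\gamma<0$. If $\tau\in U$, the stabilizing gains of Step~5 tend to $K_*$.
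\end{pf}

\appendix

\section{Technical lemmas}
\label{SecApp}

The first lemma bounds the characteristic functions of stable closed loops. We write $\|P\|$ for the largest modulus of a coefficient of $P$.

\begin{lem}
\label{APriori}
Let $(K,\tau)$ be stable, let the $P_k$ be as in \eqref{Expansion}, and set $P_k^\tau(z)=\tau^nP_k(z/\tau)$. Then $\|P_k^\tau\|\le c\|P_0^\tau\|$. If $\tau\ge1$, then also $\|P_k\|\le c\|P_0\|$. The constant $c$ depends only on $n$ and $m$.
\end{lem}

\begin{pf}
For real $\omega$ with $P_0(i\omega)\ne0$, write
\[
\sum_{k=0}^mP_k(i\omega)w^k=P_0(i\omega)\prod_{l=1}^m(1-\mu_l(\omega)w).
\]
When ordered lexicographically, the $\mu_l$ are semialgebraic functions of $\omega$ and of the coefficients of the $P_k$. Cell decomposition (\cite[Chapter~3]{Dries98}) splits $\mathbb R$ into points and open intervals, whose number is bounded in terms of $n$ and $m$, with the following properties. On each interval, $P_0(i\omega)\ne0$, the $\mu_l$ are continuous, and each of $\Real P_0(i\omega)$, $\Imag P_0(i\omega)$, $\Real\mu_l$, $\Imag\mu_l$, and $|\mu_l|-1$ has constant sign.

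On such an interval, consider a factor $1-\mu_le^{-i\omega\tau}$, which does not vanish by stability. If $|\mu_l|\le1$, it has positive real part, so its argument changes by at most $\pi$. If $|\mu_l|>1$, it equals $-\mu_le^{-i\omega\tau}(1-\mu_l^{-1}e^{i\omega\tau})$, so the increment of its argument is at most $3\pi/2$ minus $\tau$ times the length covered. Let $\mathcal B$ be the set where some $|\mu_l|>1$. The increment of $\arg\Delta$ along $[-i\rho,i\rho]$ is then at most
\[
c-\tau\operatorname{meas}(\mathcal B\cap[-\rho,\rho]).
\]
Since $\Delta$ has no root in $\RHP$, this increment equals the one along the right half-circle from $-i\rho$ to $i\rho$. There, $\chi(e^{-s\tau})$ is a product of $m$ factors with positive real parts. By \eqref{Leading}, the increment is at least $(n-m-1)\pi$ for large $\rho$. Hence $\operatorname{meas}\mathcal B\le c/\tau$.

Outside $\mathcal B$ and a finite set, $|P_k(i\omega)|\le2^m|P_0(i\omega)|$. If $\tau\ge1$, this inequality holds at some $n+1$ points of a fixed interval whose mutual distances are at least $1$. Lagrange interpolation gives $\|P_k\|\le c\|P_0\|$. For any $\tau>0$, the same argument applies to the $P_k^\tau$, with the set $\tau\mathcal B$ of measure at most $c$.
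\end{pf}

We next construct the critical closed loop used in Proposition~\ref{Proper}.

\begin{lem}
\label{Base}
Let $J$, $\mathcal A$, and integers $N>2M\ge2$ be given. There are monic polynomials $P_*,Q_*\in\mathbb Q[s]$ of the same degree, distinct positive rationals $\omega_0,\dots,\omega_J$, and distinct positive rationals $a_\alpha^\pm$ with the following properties, where $L_*=Q_*/P_*$.
\begin{enumerate}
\item For $j\ge1$, $P_*$ vanishes to order $N$ at $i\omega_j$ and $Q_*(i\omega_j)\ne0$. Moreover, $P_*(a_\alpha^\pm)=0<Q_*(a_\alpha^\pm)$, $P_*(i\omega_0)\ne0$, and $Q_*(0)=-P_*(0)>0$.
\item For $\tau\in[0,1]$, the only root of $P_*+Q_*e^{-s\tau}$ in $\RHP$ is a simple root at $0$.
\item For large $\omega$ and $u=\omega^{-2}$, one has $1/|L_*(i\omega)|=1+u^Mg(u)$, where $g$ is analytic at $0$, has rational Taylor coefficients, and satisfies $g(0)=2$.
\item One has $\omega_0\le\frac1{100}$ and $|L_*(i\omega_0)|\le\frac14$. For $\tau\in(0,1]$, the argument of
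\[
E(\tau)=\frac{e^{i\omega_0\tau}+L_*(i\omega_0)}{1+L_*(i\omega_0)}
\]
lies between $0.99\,\omega_0\tau$ and $1.01\,\omega_0\tau$.
\end{enumerate}
\end{lem}

\begin{pf}
Let $Y$ be the principal part of $2(1-s^2)^{-M}$ at $-1$. Then $Y(s)+Y(-s)=2(1-s^2)^{-M}$, so $Y(0)=1$, $Y(\infty)=0$, and $\Real Y(i\omega)=(1+\omega^2)^{-M}$. Set
\[
\psi=\frac{1-Y}{1+Y},\qquad\varphi(s)=(1+s)^{-N}.
\]
One has $|\varphi|\le\Real Y$ on the imaginary axis, and hence on $\RHP$ by the maximum principle. Therefore $\psi$ has no pole in $\RHP$, where
\[
1-|\psi|\ge\frac{1-|\psi|^2}2=\frac{2\Real Y}{|1+Y|^2}\ge c|\varphi|.
\]
The functions $\sigma_\tau=\varphi e^{-s\tau}/(1+\psi e^{-s\tau})$, $\tau\in[0,1]$, are thus uniformly bounded on $\RHP$. Since $\psi(0)=0$, they are also uniformly bounded on a fixed disc around $0$, and $\sigma_\tau(0)=1$. Hence $(\sigma_\tau(s)-1)/s$ is uniformly bounded on $\RHP$.

Take $F$ from \eqref{DefF}, and note that $F(0)<0$. Let $H(z)=(z+1)^{\deg F-1}$ and $F_1=zH-F$, so that $\deg F_1\le\deg H$. For a small rational $\delta>0$, set $z=s/\delta$ and
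\[
L_*(s)=\psi(s)+\varphi(s)\frac{F_1(z)}{F(z)}.
\]
Then $L_*(0)=-1$ and $L_*(\infty)=1$. Let $P_*$ be the product of $\delta^{\deg F}F(z)$, $(1+s)^N$, and the monic denominator of $\psi$, and let $Q_*=L_*P_*$. A direct computation gives
\begin{multline*}
F(z)\bigl(1+L_*(s)e^{-s\tau}\bigr)=zH(z)\bigl(1+\psi(s)e^{-s\tau}\bigr)\\
\times\left(1+\delta\,\frac{F_1(z)}{H(z)}\,\frac{\sigma_\tau(s)-1}{s}\right).
\end{multline*}
For small $\delta$, the last factor has no zero in $\RHP$, which proves (b). Take $\omega_j=j\delta$ for $j\ge1$, and take the $a_\alpha^\pm$ among the positive roots of $F(s/\delta)$. By (b), $P_*+Q_*$ is positive on $(0,+\infty)$ and nonzero at each $i\omega_j$. This gives (a), provided that $\omega_0>J\delta$.

The function $|L_*(i\omega)|^2$ is rational in $u$ with rational coefficients. It equals $|\psi(i\omega)|^2+O(\omega^{-N})=1-4u^M+o(u^M)$, which gives (c).

Finally, $E(\tau)=1+i\omega_0\tau(1+o(1))$, uniformly in $\tau\in(0,1]$, as $\omega_0$ and $L_*(i\omega_0)$ tend to $0$. For fixed $\omega_0$, one has $L_*(i\omega_0)\to\psi(i\omega_0)$ as $\delta\to0$. Since $\psi(0)=0$, we obtain (d) by choosing first $\omega_0$ and then $\delta$ small.
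\end{pf}

The last lemma locates the roots of large modulus.

\begin{lem}
\label{Chain}
Let $L$ be a real rational function, $\tau>0$, and $\rho>1$. Assume that, for $|s|\ge\rho-1$, one has $|L-1|<1$ and $\Phi=\tau^{-1}\log L$ satisfies $|\Phi|\le\frac12$ and $|\Phi'|\le\frac12$. Then, for each $\lambda\in\Lambda$ with $\lambda\ge\rho$, there are a root $s_\lambda$ of $1+Le^{-s\tau}$ and a real number $\tilde\lambda=\lambda+\Imag\Phi(i\tilde\lambda)$ such that $\Real s_\lambda$ has the sign of $|L(i\tilde\lambda)|-1$. Every root with $|s|\ge\rho+1$ is some $s_\lambda$ or its conjugate.
\end{lem}

\begin{pf}
For $|s|\ge\rho-1$, the roots are the solutions of $s-\Phi(s)\in i\Lambda$. The map $s\mapsto i\lambda+\Phi(s)$ is a contraction of the disc $|s-i\lambda|\le1$, and we let $s_\lambda$ be its fixed point. Uniqueness of this fixed point and the bound $|\Phi|\le\frac12$ give the last assertion.

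Similarly, $\omega\mapsto\lambda+\Imag\Phi(i\omega)$ has a fixed point $\tilde\lambda$ in $[\lambda-1,\lambda+1]$. Subtracting the two fixed-point equations yields
\[
s_\lambda-i\tilde\lambda=\Phi(s_\lambda)-\Phi(i\tilde\lambda)+\Real\Phi(i\tilde\lambda).
\]
Hence $(1-\mu)(s_\lambda-i\tilde\lambda)=\tau^{-1}\log|L(i\tilde\lambda)|$ for some $\mu\in\mathbb C$ with $|\mu|\le\frac12$. Since $(1-\mu)^{-1}$ has positive real part, $\Real s_\lambda$ has the stated sign.
\end{pf}

\end{document}
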